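# Estimating a Bounded Classification Noise Rate Takes Nearly as Many Examples as Learning the Kernel Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stempfel and Ralaivola showed that kernel perceptrons with margin $\gamma$ can be learned under uniform classification noise in any dimension. Their experiments give the learner the true noise rate, and they propose its automatic estimation as future work. We determine, up to polylogarithmic factors, how many examples this takes in the worst case over the unknown input distribution. If the rate is at most a constant $\bar\eta<1/2$, estimating it within $\alpha\le\bar\eta/4$ takes $\tilde\Theta(1/\alpha^2+1/(\alpha\gamma^2))$ examples. The second term is the cost of learning the classifier to error $\alpha$. Moreover, $\tilde\Omega(1/\gamma^2)$ examples are needed to tell noise-free data from data with 49% of the labels flipped or, when the rate is unknown, to tell whether a given classifier has error 30% or less than 1%. The lower bounds are information-theoretic and also hold for the Gaussian kernel in high dimension.

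**Keywords:** Kernel Classifier, Classification Noise, Noise Rate Estimation, Sample Complexity, Lower Bound

## 1 Introduction

Stempfel & Ralaivola (2007) combine random projections with a noise-tolerant perceptron to learn large-margin classifiers in a Hilbert space when each label is flipped with probability $\eta$. In their benchmark experiments, the samples are much smaller than the theory requires, and the algorithm is told $\eta$. Their conclusion suggests that data-dependent generalization bounds could provide the noise level automatically.

There is reason to expect this to be cheap. The noise level is a single number, and it is the same everywhere in the input space. To measure it, we only need one region in which the clean label is constant, or a few repeated points. On the usual hard instances for learning, about the square root of the learning sample size is enough.

We show that no such saving is possible in general. We construct large-margin problems on which the law of the sample is almost independent of the noise rate, until the sample is within a polylogarithmic factor of the size needed for learning. This limits every method of estimation, including cross-validation and PAC-Bayesian bounds.

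Section 2 gives the setting and the results, and Section 3 proves the lower bounds. Section 4 discusses earlier work. The upper bound, whose proof is standard, is established in the Appendix.

## 2 Problem Setting and Main Result

**Remark 1** (Conventions). *The input space is $\mathcal X=\ell^2$, inputs have unit norm, labels are $\pm1$, and hyperplanes have zero bias. The letters $c,C$ denote positive absolute constants that may change from line to line. Estimators may be randomized and have unlimited running time. They know $\gamma$ and see every coordinate of their examples.*

### 2.1 Noisy Distributions and Simple Estimators

**Definition 1** (Separable and noisy distributions). *For $\gamma\in(0,1]$, let $\mathcal D^\gamma$ be the set of distributions $D$ of pairs $(\mathbf x,y)$ for which some unit vector $\mathbf w$ satisfies $y\,\mathbf w\cdot\mathbf x\ge\gamma$ almost surely. The distribution $U^\eta(D)$ is obtained from $D$ by flipping the label independently with probability $\eta$. The clean error of a classifier $f$ is $\mathrm{err}_D(f)=\Pr_D[f(\mathbf x)\ne y]$.*

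Two copies of the same point receive different labels with probability $2\eta(1-\eta)$. If $D$ has $s$ atoms, then by the birthday paradox $O(\sqrt s)$ examples determine $\eta$ to any constant accuracy. The standard hard instance for learning has $\lfloor1/\gamma^2\rfloor$ orthonormal atoms, so $O(1/\gamma)$ examples reveal its noise rate.

For general $D$, we can fit a classifier and count its disagreements. Let $\hat\eta$ be the smallest fraction of the sample labels that must be changed to make the sample separable with margin $\gamma$.

**Proposition 1.** *Let $D\in\mathcal D^\gamma$ and $\eta<1/2$. Given $m$ examples from $U^\eta(D)$, with probability at least $4/5$,*
$$|\hat\eta-\eta|\le\sqrt{\frac{10\eta}{m}}+\frac{\gamma^{-2}\ln(m+1)+\ln 10}{2(1-2\eta)m}.$$

### 2.2 Main Result: The Cost of the Noise Level

**Definition 2** (Sample complexity of noise estimation). *$M(\gamma,\alpha,\bar\eta)$ is the least $m$ for which some estimator, given $m$ examples from $U^\eta(D)$, returns a value within $\alpha$ of $\eta$ with probability at least $2/3$, for all $D\in\mathcal D^\gamma$ and all $\eta\in[0,\bar\eta]$.*

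**Theorem 1** (Noise estimation). *Let $\gamma\in(0,1]$, $\bar\eta\in(0,1/2)$ and $0<\alpha\le\bar\eta/4$. With $L=\ln\frac{e}{\alpha\gamma(1-2\bar\eta)}$,*
$$c\left(\frac{\bar\eta}{\alpha^2}+\frac{1}{\alpha\gamma^2L^9}\right)\le M(\gamma,\alpha,\bar\eta)\le C\left(\frac{\bar\eta}{\alpha^2}+\frac{L}{(1-2\bar\eta)\alpha\gamma^2}\right).$$

When $\bar\eta$ is bounded away from $1/2$, the two sides agree up to polylogarithmic factors. The first term is the cost of estimating the bias of a coin. The second is, up to such factors, the known sample complexity of learning to clean error $\alpha$ (see Massart & Nédélec, 2006; Diakonikolas *et al.*, 2023).

The lower bound comes from a stronger statement. If the observed label is negative with probability $p$, then necessarily $\eta\le p$. The next theorem shows that a small sample may reveal almost nothing more.

**Theorem 2** (Indistinguishable noise rates). *Let $p\in(0,1/2]$, $\kappa\in(0,1)$, $\gamma\in(0,1]$ and an integer $m\ge1$ satisfy*
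$$1+pm\le\frac{c\,\kappa^4}{\gamma^2\ln^9(em)}.\tag{1}$$
*There are priors $\Pi_\eta$ on $\mathcal D^\gamma$, one for each $\eta\in[0,(1-\kappa)p]$, with the following properties.*

1. *For every $D$ in the support of $\Pi_\eta$, an example from $U^\eta(D)$ has label $-1$ with probability exactly $p$.*
2. *Let $Q_\eta$ be the law of the sample obtained by drawing $D\sim\Pi_\eta$ and then $m$ independent examples from $U^\eta(D)$. Any two of the laws $Q_\eta$ are within total variation distance $1/40$.*

## 3 Hiding the Noise Rate in a Telescoping Sum

The proof of Theorem 2 has three steps. Section 3.1 builds a sequence $a_1,\dots,a_{k+1}$ of unbiased guesses of the *observed* label. The sign of the last guess is the *clean* label, while the joint law of the other guesses and the observed label does not depend on $\eta$. Section 3.2 stores the increments of this sequence in a sparse vector, masked by secret signs. A hyperplane that knows the secret adds up the increments and recovers the last guess. Section 3.3 shows that, without the secret, $\eta$ can only be seen through a cycle or a long chain of examples that share coordinates. A small sample is unlikely to contain either.

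We fix $p,\kappa,m$ and set
$$k=\lceil\ln(400m)\rceil,\qquad \tau=(1-\kappa)p,\qquad \beta=1-2\tau,\qquad \Lambda=16k/\kappa .$$
Note that $\kappa\le\beta<1$.

### 3.1 Sequences of Unbiased Guesses

**Lemma 1.** *For each $\eta\in[0,\tau]$ there is a finitely supported random vector $\mathbf a=(a_1,\dots,a_{k+1})$, with $|a_{k+1}|\ge1$, such that the following holds. Put $a_0=1$, and let $y$ be $\operatorname{sign}(a_{k+1})$ flipped independently with probability $\eta$. Then:*

- *(i) $|a_j-a_{j-1}|\le3\Lambda$ for $1\le j\le k+1$;*
- *(ii) $E[a_j\mid y,a_1,\dots,a_{j-1}]=y$ for $1\le j\le k+1$;*
- *(iii) the law of $(y,a_1,\dots,a_k)$ does not depend on $\eta$;*
- *(iv) $\Pr[y=-1]=p$ and $\Pr[y=a_1=\dots=a_{k+1}=1]\ge1-4p$.*

*Proof.* We first choose the law in (iii), and then realize it at every noise rate.

**Step 1: the first $k$ guesses.** Let $\rho=\kappa/(2\beta k)$. We define two laws $P_+,P_-$ on histories $h=(a_1,\dots,a_k)$, one term at a time. Let $r=\rho$ if all previous terms equal $1$, and $r=1$ otherwise. The next term has the following distribution.

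| value | $1$ | $1+\Lambda$ | $1-\Lambda$ |
|---|---|---|---|
| under $P_+$ | $1-r$ | $r/2$ | $r/2$ |
| under $P_-$ | $1-r$ | $r/2-1/\Lambda$ | $r/2+1/\Lambda$ |

These are probabilities because $\rho\le1$ and $2/(\rho\Lambda)=\beta/4$. Under $P_b$, each term has conditional mean $b$ given the previous ones.

Let $h_0=(1,\dots,1)$, and define a probability law on pairs $(b,h)$ by
$$\mu_-(h)=pP_-(h),\qquad \mu_+(h)=pP_+(h)+(1-2p)\mathbf 1[h=h_0].$$
If $(y,h)$ has this law, then $\Pr[y=-1]=p$ and (ii) holds for $j\le k$.

**Step 2: no history reveals the label.** We claim that, for all $h$, all $b=\pm1$ and all $\eta\le\tau$,
$$\eta\,(1+2/\Lambda)\,\mu_{-b}(h)\le(1-\eta)\,\mu_b(h).\tag{2}$$
It suffices to take $\eta=\tau$. We have $(1-\tau)/\tau=(1+\beta)/(1-\beta)\ge e^{2\beta}$ and $1+2/\Lambda\le e^\beta$. Thus (2) holds whenever $\mu_{-b}(h)\le e^\beta\mu_b(h)$.

The laws $P_+$ and $P_-$ have the same support. For $h\ne h_0$ in that support, $\mu_-(h)/\mu_+(h)$ is a product of one factor $1\pm\beta/4$ and at most $k$ factors $1\pm2/\Lambda$. Since $|\ln(1\pm t)|\le2t$ for $0\le t\le1/2$, its logarithm has absolute value at most $\beta/2+4k/\Lambda\le\beta$. This proves (2) for $h\ne h_0$.

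For $h=h_0$ and $b=+1$, we use $\mu_-(h_0)\le\mu_+(h_0)$. For $h=h_0$ and $b=-1$, note that $P_\pm(h_0)=(1-\rho)^k\ge1-\kappa/(2\beta)$. Therefore
$$\begin{aligned}(1-\tau)\mu_-(h_0)-\tau\mu_+(h_0)&=\beta p(1-\rho)^k-\tau(1-2p)\\&\ge p\left[\beta-\kappa/2-(1-\kappa)(1-2p)\right]=p\kappa/2 .\end{aligned}$$
This is at least $2p/\Lambda\ge2\tau\mu_+(h_0)/\Lambda$, which completes the proof of (2).

**Step 3: the last guess.** Define
$$q_b(h)=\frac{(1-\eta)\mu_b(h)-\eta\mu_{-b}(h)}{1-2\eta},\qquad t_b(h)=\frac{2\eta\,\mu_{-b}(h)}{(1-2\eta)\Lambda}.$$
By (2), $0\le t_b\le q_b$. Also $q_++q_-=\mu_++\mu_-$. We may therefore define the law of $\mathbf a$ by
$$\Pr[\mathbf a=(h,b)]=q_b(h)-t_b(h),\qquad \Pr[\mathbf a=(h,b(1+\Lambda))]=t_b(h).$$
Property (i) is immediate. The probability of history $h$ and observed label $y=b$ is
$$(1-\eta)q_b(h)+\eta q_{-b}(h)=\mu_b(h).$$
This proves (iii), the first part of (iv), and (ii) for $j\le k$.

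For $j=k+1$, observe that $q_b+\Lambda t_b=((1-\eta)\mu_b+\eta\mu_{-b})/(1-2\eta)$. Omitting the argument $h$, we get
$$E\big[a_{k+1}\mathbf 1[y=b,\ (a_1,\dots,a_k)=h]\big]=b\left[(1-\eta)(q_b+\Lambda t_b)-\eta(q_{-b}+\Lambda t_{-b})\right]=b\,\mu_b,$$
as required.

Finally, $(y,h)\ne(1,h_0)$ has probability at most $2p$. The event that $(y,h)=(1,h_0)$ and $a_{k+1}\ne1$ has probability $(1-\eta)t_+(h_0)+\eta q_-(h_0)$. Here $t_+\le\mu_-/(\beta\Lambda)\le p$ and $\eta q_-\le(1-\eta)q_-\le\mu_-\le p$. This proves (iv). □

Write $u_j=a_j-a_{j-1}$ for the increments. Subtracting (ii) at $j-1$ from (ii) at $j$ gives, for every function $\varphi$,
$$E\left[u_j\,\varphi(y,u_1,\dots,u_{j-2})\right]=0\qquad(2\le j\le k+1).\tag{3}$$

### 3.2 From Guesses to Separable Distributions

Set
$$V=3\Lambda,\quad R=\lceil8V^2k(k+1)\rceil,\quad B=(k+1)R,\quad p'=\min(1,4p),\quad N=\lceil10p'mB\rceil .$$
We use one coordinate $\mathbf e_0$ and $BN$ further coordinates, called *cells*. The cells are divided into $B$ *blocks* of size $N$. For each $j\in\{1,\dots,k+1\}$, exactly $R$ blocks, together with their cells, are assigned *level* $j$. A *secret* is a vector $\mathbf v\in\{\pm1\}^{BN}$ indexed by the cells.

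**Definition 3** (Encoding). *Given $\mathbf a$ and $\mathbf v$, make the following independent choices. In each block $g$, choose a uniform cell $i(g)$ and a sign $\sigma_g\in\{\pm1\}$ of mean $u_j/V$, where $j$ is the level of $g$. The encoding of $\mathbf a$ is the unit vector*
$$\mathbf x=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt B}\sum_g\sigma_g\,v_{i(g)}\,\mathbf e_{i(g)}\Big).$$
*The encoding is* accurate *if $\big|1+\frac VR\sum_g\sigma_g-a_{k+1}\big|\le\frac12$.*

To define $D_{\eta,\mathbf v}$, draw $\mathbf a$ from Lemma 1. Given $\mathbf a$, draw its encoding $\mathbf x$ conditionally on being accurate, and output $(\mathbf x,\operatorname{sign}a_{k+1})$. The prior $\Pi_\eta$ is the law of $D_{\eta,\mathbf v}$ for a uniformly random secret.

**Lemma 2.** *For every $\mathbf a$ and $\mathbf v$, the encoding is inaccurate with probability at most $1/(200m)$. If (1) holds with a small enough constant $c$, then $D_{\eta,\mathbf v}\in\mathcal D^\gamma$.*

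*Proof.* Given $\mathbf a$, the mean of $1+\frac VR\sum_g\sigma_g$ is $1+\sum_ju_j=a_{k+1}$. By Hoeffding's inequality, the probability of inaccuracy is at most
$$2\exp\left(-\frac{(R/2V)^2}{2B}\right)=2\exp\left(-\frac R{8V^2(k+1)}\right)\le2e^{-k}\le\frac1{200m}.$$

Let $\mathbf w=\sqrt2\big(\mathbf e_0+\frac{V\sqrt B}R\sum_iv_i\mathbf e_i\big)$. Then $\mathbf w\cdot\mathbf x=1+\frac VR\sum_g\sigma_g$. Since $|a_{k+1}|\ge1$, every accurate encoding satisfies $\operatorname{sign}(a_{k+1})\,\mathbf w\cdot\mathbf x\ge1/2$. The margin is thus at least $1/(2\|\mathbf w\|)$.

We have $V=48k/\kappa$, $B\le Ck^5/\kappa^2$ and $N\le1+40pmB$. Hence
$$\|\mathbf w\|^2=2\left(1+V^2(k+1)^2N\right)\le\frac{Ck^9(1+pm)}{\kappa^4}.$$
As $k\le7\ln(em)$, condition (1) makes the margin at least $\gamma$. □

### 3.3 Indistinguishability of the Samples

Let $\tilde Q_\eta$ be defined like $Q_\eta$, but without conditioning the encodings on accuracy. By Lemma 2,
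$$d_{\rm TV}(Q_\eta,\tilde Q_\eta)\le1/200.\tag{4}$$
We now work with $\tilde Q_\eta$.

By (iv), the law of $(y,\mathbf a)$ can be written as $(1-p')\delta+p'\nu_\eta$, where $\delta$ is the point mass at $y=a_1=\dots=a_{k+1}=1$ and $\nu_\eta$ is a probability law. The identities (3) are linear in the law and hold for $\delta$, so they hold for $\nu_\eta$. Property (iii) also passes to $\nu_\eta$.

We generate the sample by declaring each example *active* independently with probability $p'$. Active examples draw $(y,\mathbf a)$ from $\nu_\eta$, and the others draw it from $\delta$. An inactive example has label $+1$ and zero increments. Its signs $\sigma_gv_{i(g)}$ are therefore independent and uniform, whatever $\mathbf v$ and $\eta$ may be.

**Definition 4** (Incidence graph). *The bipartite graph $G$ joins each active example to the $B$ cells that it chose. It is* good *if it has no cycle and no path containing $k+1$ examples.*

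The joint law of the active set and of all chosen cells does not depend on $\eta$.

**Lemma 3.** *The graph $G$ is good with probability at least $1-\frac1{90}-\frac1{400}$.*

*Proof.* Given that the examples concerned are active, any $s$ specified distinct edges are all present with probability either $0$ or $N^{-s}$. The expected number of cycles with $\ell\ge2$ examples and $\ell$ cells is therefore at most
$$(p'm)^\ell(BN)^\ell N^{-2\ell}=(p'mB/N)^\ell\le10^{-\ell}.$$
These bounds sum to $1/90$. Similarly, the expected number of paths with $k+1$ examples and $k$ cells is at most $p'm\,(p'mB/N)^k\le m10^{-k}\le1/400$. □

The next lemma is the central step.

**Lemma 4.** *Fix the active set and all chosen cells, and suppose that $G$ is good. Then the conditional law of the sample does not depend on $\eta$.*

*Proof.* The inactive examples are independent of the active ones and have a fixed law, so we ignore them. The remaining observations are a label $y_s$ for each active example $s$ and a sign $z_{s,i}=\sigma_{s,i}v_i$ for each edge $(s,i)$ of $G$. Here $\sigma_{s,i}$ is the sign that $s$ drew in the block containing $i$.

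All these variables take values $\pm1$, so their law is determined by the expectations of their monomials. A monomial is specified by exponents $d_s\in\{0,1\}$ and a set $F$ of edges. By independence,
$$E\Big[\prod_sy_s^{d_s}\prod_{(s,i)\in F}z_{s,i}\Big]=E\Big[\prod_iv_i^{\deg_F(i)}\Big]\ \prod_sE_{\nu_\eta}\Big[y^{d_s}\prod_{i:(s,i)\in F}\frac{u_{\mathrm{level}(i)}}V\Big].\tag{5}$$

**Case 1.** Some cell has odd degree in $F$. Then (5) is zero.

**Case 2.** No edge of $F$ meets a cell of level $k+1$. Then (5) does not depend on $\eta$, by (iii).

**Case 3.** All cells have even degree, and $F$ meets a cell $i_1$ of level $k+1$. Call an example *terminal* if it has an $F$-neighbor of some level $j\ge2$ and all its other $F$-neighbors have level at most $j-2$. By (3), a terminal example contributes a zero factor to (5), for every $\eta$. It remains to show that one exists.

Suppose that none does, and let $s_1$ be an $F$-neighbor of $i_1$. Assume that, for some $\ell\le k$, we have reached an example $s_\ell$ from a cell $i_\ell$ of level at least $k+2-\ell$. This level is at least $2$. Since $s_\ell$ is not terminal, it has an $F$-neighbor $i_{\ell+1}\ne i_\ell$ of level at least $k+1-\ell$. That cell has even degree, so it has an $F$-neighbor $s_{\ell+1}\ne s_\ell$.

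We obtain a non-backtracking walk $i_1,s_1,\dots,i_{k+1},s_{k+1}$. Since $G$ has no cycle, this walk is a path. It contains $k+1$ examples, contrary to the assumption that $G$ is good. □

*Proof of Theorem 2.* By Lemma 2, the priors are supported on $\mathcal D^\gamma$. We conditioned on accuracy separately for each $\mathbf a$, so the law of $(y,\mathbf a)$ is unchanged, and the first property follows from (iv). By (4) and Lemmas 3 and 4,
$$d_{\rm TV}(Q_\eta,Q_{\eta'})\le\frac2{200}+\frac1{90}+\frac1{400}<\frac1{40}.\qquad\square$$

### 3.4 Consequences for Estimation and Validation

**Corollary 1** (Two noise rates). *Let $0\le\eta<\eta'<1/2$ and $\Delta=\eta'-\eta$. Suppose that a test using $m$ examples identifies which of these two rates is in force with probability at least $2/3$, for each rate and every $D\in\mathcal D^\gamma$. Then*
$$m\ge\frac{\eta'}{9\Delta^2}\qquad\text{and}\qquad m\ge\frac{c\,(1-2\eta')^4}{\Delta\gamma^2\ln^9(e/(\Delta\gamma))}.$$

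*Proof.* Under any priors on $D$, the two laws of the sample must be at total variation distance at least $1/3$. When $D$ is a point mass, the Kullback–Leibler divergence per example is at most $\Delta^2/(\eta'(1-\eta'))\le2\Delta^2/\eta'$. Pinsker's inequality gives the first bound. In particular, $m\ge1/(9\Delta)$.

For the second bound, let $\tau=\Delta/(1-2\eta)<1/2$. Flipping each observed label once more with probability $\eta$ turns the rates $0$ and $\tau$ into $\eta$ and $\eta'$. The test therefore also distinguishes $0$ from $\tau$.

Take $p=\min(1/2,2\tau)$ and $\kappa=1-\tau/p\ge(1-2\tau)/2$. By Theorem 2, condition (1) must fail. Since $pm\ge\Delta m\ge1/9$, we obtain
$$20\tau m\ge1+pm>\frac{c\,(1-2\tau)^4}{\gamma^2\ln^9(em)}.$$
Moreover,
$$\frac{(1-2\tau)^4}\tau=\frac{(1-2\eta')^4}{(1-2\eta)^3\Delta}\ge\frac{(1-2\eta')^4}\Delta .$$
If $m>1/(\Delta\gamma^2)$, the claim already holds. Otherwise $\ln(em)\le2\ln(e/(\Delta\gamma))$, and it follows from the last two displays. □

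In particular, distinguishing $\eta=0$ from $\eta=0.49$ requires $c\gamma^{-2}/\ln^9(e/\gamma)$ examples.

*Proof of Theorem 1.* An estimator of accuracy $\alpha$ distinguishes rates that are $3\alpha$ apart. Apply the first bound of Corollary 1 to the pair $(\bar\eta-3\alpha,\bar\eta)$. Apply the second to $(0,3\alpha)$, for which $1-6\alpha\ge1/4$. Together they give the lower bound. At the sample size stated in the upper bound, both terms in Proposition 1 are at most $\alpha/2$. □

Our second consequence concerns generalization bounds computed from noisy data. If a fixed classifier has noisy error $\epsilon$, its clean error is $(\epsilon-\eta)/(1-2\eta)$. So when $\eta\le0.3$ is known, a constant number of examples determines the clean error within $0.01$. This fails when $\eta$ is unknown.

**Corollary 2** (Validation of a fixed classifier). *Let $f(\mathbf x)=\operatorname{sign}(\mathbf e_0\cdot\mathbf x)$. Let $T$ be a statistic of $m$ noisy examples such that $\mathrm{err}_D(f)\le T$ with probability at least $0.9$, for all $D\in\mathcal D^\gamma$ and all $\eta\le0.3$. If $1\le m\le c\gamma^{-2}/\ln^9(e/\gamma)$, then for some such $D$ and $\eta$,*
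$$\mathrm{err}_D(f)<0.01\qquad\text{and}\qquad\Pr[T\ge0.3]\ge7/8 .$$

*Proof.* Condition (1) holds with $p=0.3$ and $\kappa=0.01$. On every $D_{\eta,\mathbf v}$, the classifier $f$ always predicts $+1$, so its clean error is $(0.3-\eta)/(1-2\eta)$. This equals $0.3$ at $\eta=0$ and is less than $0.01$ at $\eta=0.297$. Hence $Q_0[T\ge0.3]\ge0.9$, and $Q_{0.297}[T\ge0.3]\ge0.9-1/40=7/8$. Some secret attains at least this average. □

**Remark 2** (Gaussian kernel). *The hard distributions lie on the unit sphere of $\mathbb R^{1+BN}$, where*
$$\exp(-\|\mathbf x-\mathbf x'\|^2/2)=e^{-1}\sum_{j\ge0}(\mathbf x\cdot\mathbf x')^j/j!\,.$$
*The associated feature map has unit norm and has $e^{-1/2}\mathbf x$ as a component. The same distributions thus have margin at least $\gamma/\sqrt e$ for this kernel. All our lower bounds hold for it, with different constants, when the input dimension is large enough.*

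## 4 Related Work

Angluin & Laird (1988) introduced the noise model and showed how to find an upper bound on $\eta$ by minimizing disagreements. Proposition 1 is a routine margin version of that idea. Balcan & Feldman (2013) estimate the noise rate of a halfspace under the uniform distribution on the sphere. For class-conditional noise, estimation reduces to finding a mixture proportion, for which Ramaswamy *et al.* (2016) give kernel estimators and upper bounds. Reeve & Kabán (2019) prove lower bounds for classification with unknown noise rates in nonparametric smoothness classes.

The closest work is that of Kong & Valiant (2018). In several regression and Gaussian classification models, they estimate the best achievable error from a number of examples sublinear in the dimension $n$. They also prove regression lower bounds. One of these states that, with unrestricted covariance and weights, $\Omega(n)$ examples are needed to distinguish noise-free linear labels from pure noise. That statement provides no margin. Our bounds hold when every alternative has both margin $\gamma$ and exactly uniform noise, and they capture the dependence on the accuracy. We know of no earlier lower bound of order near $\gamma^{-2}$ under these two promises.

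Blais *et al.* (2021) prove that distribution-free testing of halfspaces requires $\Omega(n/\log n)$ examples, a problem revisited by Chen *et al.* (2026). In testing, the alternative may be any labeling far from a halfspace. The reduction of Blais *et al.* assigns fixed random labels to $O(n)$ atoms. It does not carry over to independent label flips, since repeated points would reveal the rate, as in Section 2.1. Hanashiro *et al.* (2026) study testing the optimality of a given classifier under noise of known rate. At constant accuracy that task needs only constantly many examples, in contrast with Corollary 2.

Several ingredients of our proof have precedents. Inverting the noise channel, as in the definition of $q_b$, is standard (see Natarajan *et al.*, 2013). The encoding is a planted constraint satisfaction model of the kind studied by Feldman *et al.* (2015). Instances that agree on all small trees underlie the locality lower bounds of Kuhn *et al.* (2016), and chains that disclose one direction at a time are familiar from optimization lower bounds (Nesterov, 2004). The new ingredient is Lemma 1, which makes one such chain compatible with a whole interval of uniform noise rates.

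## 5 Conclusion and Outlook

For noise rates bounded away from $1/2$, the noise level of a large-margin kernel perceptron can be estimated from data in any dimension. In the worst case, however, no method saves more than a polylogarithmic factor in examples over fitting the classifier and counting its disagreements. Automatic calibration on substantially smaller samples needs assumptions beyond a margin and uniform noise.

Three questions remain. We have not optimized the power of the logarithm. The bounds of Theorem 1 separate as $\bar\eta$ approaches $1/2$. Finally, our secret affects the input distribution, so the proof does not apply when unlimited unlabeled data are available. It would be interesting to know whether such data give a polynomial saving in labels.

## Appendix

*Proof of Proposition 1.* Condition on the $m$ inputs. On any labeling that is separable with margin $\gamma$, one pass of the Perceptron algorithm makes at most $\gamma^{-2}$ mistakes (Novikoff, 1962). The positions of these mistakes determine the labeling. There are therefore at most $(m+1)^{1/\gamma^2}$ such labelings.

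Let $\xi_s=-1$ if label $s$ was flipped and $\xi_s=1$ otherwise, and let $\tilde\eta$ be the fraction of flipped labels. The clean labeling is separable with margin $\gamma$, so $\hat\eta\le\tilde\eta$.

A labeling that differs from the clean one on a set $I$ has $m\tilde\eta+\sum_{s\in I}\xi_s$ disagreements with the observed labels. With $\lambda=2(1-2\eta)$, Hoeffding's lemma gives
$$Ee^{-\lambda\xi_s}\le e^{-\lambda(1-2\eta)+\lambda^2/2}=1.$$
Thus $\Pr[\sum_{s\in I}\xi_s\le-t]\le e^{-\lambda t}$. By a union bound, with probability at least $9/10$,
$$\hat\eta\ge\tilde\eta-\frac{\gamma^{-2}\ln(m+1)+\ln10}{\lambda m}.$$
By Chebyshev's inequality, $|\tilde\eta-\eta|\le\sqrt{10\eta/m}$ with probability at least $9/10$. The two events together give the claim. □
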